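# Recovering a Mixed Polling System with Rerouting from Its Cycle Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed polling system with rerouting, a server travels around a circle. Users wait at queues or along the continuum, and may move to a new location after each service. We ask what can be learnt by an observer who only records when the server passes one fixed point. We consider stable systems with Poisson arrivals, gated service and service times that do not depend on the location.

Suppose that service times are bounded away from zero and infinity. Suppose also that each location distribution consists of finitely many atoms and a bounded density, the density being bounded away from zero except possibly at the last rerouting. We prove that the law of the stationary cycle times determines the whole system, up to a deformation of the circle that preserves the total travel time. This includes the maximal number of reroutings, their probabilities, and all service time and location distributions. The deformation itself cannot be determined.

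For one rerouting and an atomless arrival distribution, we recover the locations in the same sense without bounds on service times or densities, provided the service time distributions and the rerouting probability are known. We apply the results to a message ferry and to a waste collector.

## 1 Introduction

In a polling system, one server follows a closed path and attends to the users it meets. The system is *mixed* when users wait both at finitely many queues and along the continuum between them. There is *rerouting* when a user, once served, may ask for another service elsewhere. Kavitha and Combes [1] introduced this model and computed its mean workload. They used the formula to design a message ferry and a waste collection round.

The formula takes as input the arrival rate, the rerouting probabilities, the service time moments and the location distributions. These describe activity spread over a large area and can be hard to measure. The time between two passages of the server at a base station is easy to measure. However, it is a single number per cycle. It does not say how many users were served, where they were, or which of their services they received. We ask how much of the system these numbers determine.

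One feature is necessarily lost. If some arcs of the circle are stretched and others shrunk, with the total travel time fixed, the users are met in the same order and the cycle times keep their law.

*Our contribution:*

We show that, for location-independent service times and under the following conditions, nothing else is lost.

- Theorem 1 treats any finite number of reroutings and mixed location distributions, under the bounds (A1) and (A2) on service times and densities. No parameter is assumed known.
- Theorem 2 removes these bounds when there is one rerouting and the arrival distribution has no atoms. It assumes that the service time distributions and the rerouting probability are known.

Both are identifiability results. We do not give rates for estimation from a finite record.

The main idea is to weight the observations exponentially, which changes the load but not the locations. By analytic continuation, data at one stable load describe the system at an arbitrarily large arrival rate $\Lambda$. At such a rate, a small disturbance grows exponentially along the circle and saturates at a point that we can choose. The $j$-th rerouting affects the outcome at order $\Lambda^{1-j}$, so the reroutings can be recovered one after another.

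### Applications

For a ferry with location-independent transfer times, the base station can recover the distribution of the destinations from that of the sources, without reading any address. For the waste collector the answer is negative: cycle times measured at the collection point cannot tell whether this point is the best or the worst on the route.

### Related Work

Continuous polling goes back to Fuhrmann and Cooper [2]; see also [3]. Discrete polling with rerouting is analyzed in [4, 5], and the mixed case in [1]. Engels et al. [6] study non-uniform arrivals on a circle without rerouting. They show that several quantities, including the globally gated cycle time, do not depend on the location density. All these works compute performance from known parameters.

Inverse problems for queues are discussed in [7, 8]. The closest works we know infer Jackson networks from end-to-end data [9], branching networks from aggregate counts [10], and Hawkes processes from binned counts [11]. These three concern finitely many parameters. Here one scalar sequence determines an unknown number of unknown distributions. We know of no earlier result of this kind for polling systems.

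We use the classical branching description of polling systems [12]. That nonlinearity can help in an inverse problem is known for wave equations [13]. Theorem 2 relies on Krein's inverse theorem for strings [14].

Section 2 gives the model and the results. Sections 3 and 4 treat the applications, and Section 5 proves Theorem 1. Appendix A contains two auxiliary proofs and Appendix B proves Theorem 2.

## 2 Mixed Polling Systems Observed at One Point

The server moves in one direction at speed $\alpha$ on a circle $\mathcal C=(0,|\mathcal C|]$. The travel time per cycle is $r=|\mathcal C|/\alpha$. Users arrive as a Poisson process of rate $\lambda>0$.

A user who has completed $j$ services is in *stage* $j$, where $0\le j<N$. He waits at a location $Q_j$ with law $P_j$ and needs a service time with law $G_j$ on $(0,\infty)$. He then enters stage $j+1$ with probability $\epsilon_{j+1}$, and otherwise leaves. Here $\epsilon_1,\dots,\epsilon_{N-1}\in(0,1]$ and $\epsilon_N=0$. All locations, service times and decisions are independent. We always assume that $\lambda E[S]<1$, where $S$ is the total service time of a user.

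At each point the server treats stages $N-1,\dots,0$ in this order, and closes the gate of a stage when it begins that stage. This is the model of [1] with location-independent service times, and with the gating rule of the discretization in [1].

A cycle ends when the server leaves the point $|\mathcal C|\equiv0$. The *cycle law* is the law of the stationary sequence of cycle times $(C_n)_{n\in\mathbb Z}$. This sequence is constructed in (1) below as a function of i.i.d. variables. It is therefore ergodic, and one infinite record determines the cycle law almost surely.

**Notations:** Quantities of a second system carry a tilde. Two systems are *equivalent* if they have the same $r,\lambda,N,(\epsilon_j),(G_j)$, and one increasing homeomorphism from $\mathcal C$ onto $\tilde{\mathcal C}$ carries $P_j$ to $\tilde P_j$ for every $j$.

### 2.1 Main Results

We use the following assumptions.

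**(A1)** Every $G_j$ has compact support in $(0,\infty)$.

**(A2)** Every $P_j$ is the sum of finitely many atoms and a bounded density $f_j$. The density $f_0$, and every $f_j$ with $j\le N-2$, is bounded away from zero.

**Theorem 1.** *Two systems satisfying (A1) and (A2) have the same cycle law if and only if they are equivalent.*

**Proof:** See Section 5. □

The next result allows exponential or heavy-tailed service times and an arbitrary $P_1$. Let $\mu$ be the law on $[0,1]$ of the rank $P_0((0,Q_1])$.

**Theorem 2.** *Consider two systems with $N=2$, with the same $\epsilon_1,G_0,G_1$, and with $P_0$ and $\tilde P_0$ atomless. Neither (A1) nor (A2) is assumed. The systems have the same cycle law if and only if $(r,\lambda,\mu)=(\tilde r,\tilde\lambda,\tilde\mu)$.*

**Proof:** See Appendix B. □

### 2.2 Special Cases

1) *No rerouting.* Under (A1) and (A2), the cycle law determines the number of queues and their arrival rates in the order of visit. It also determines the total arrival rate between successive queues.

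2) *Known arrival distribution.* Under (A2), the only increasing homeomorphism of $\mathcal C$ that preserves $P_0$ is the identity. So if $\mathcal C$ and $P_0$ are known, Theorem 1 determines every $P_j$ exactly.

3) *Assumption (A2) cannot be dropped.* Let $N=3$ and $|\mathcal C|=1$, with $P_0$ on $(0,\frac12]$ and $P_1,P_2$ on $(\frac12,1]$. Stage 1 is served in the same cycle as stage 0. Stage 2 is served in that cycle exactly when $Q_2>Q_1$. Users who arrive during a service of stage 1 or 2 wait for the next cycle. Hence the cycle law depends on $(P_1,P_2)$ only through the number $\mathrm{Prob}(Q_2>Q_1)$.

## 3 Application: Ferry based Wireless LAN

In the autonomous architecture of [1], a ferry uploads each message at a location with law $P_0$ and downloads it at a location with law $P_1$. Thus $N=2$ and $\epsilon_1=1$. On a rectangular path both laws have atoms at the corners.

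Assume that transfer times do not depend on the location, as with a fixed-rate link, and that (A1) and (A2) hold. By Theorem 1, the passage times of the ferry at the base station determine the message rate and the upload and download time distributions separately. If the path and $P_0$ are known, they also determine $P_1$, including its corner masses.

The distance-dependent rates of [1] are not covered. Neither is the hybrid architecture, whose middle stage is a single atom.

## 4 Application: Distributed waste collector

Here $|\mathcal C|=1$, and waste appears with distribution function $F$. Each item takes time $p$ to collect and time $d$ to discard at the point $x_d$. By [1, Lemma 1], the best collection point minimizes $x-F(x)$.

Suppose that $F$ has a density bounded away from zero and infinity. By Theorem 1, two such collectors have the same cycle law exactly when they have the same $r,\lambda,p,d$ and $F(x_d)$.

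Place the observer at the collection point, so that $x_d=1$, and consider
$$F_\pm(x)=x\pm\tfrac12x(1-x).$$
The two cycle laws coincide. Yet $x_d$ minimizes $x-F_-(x)$ and maximizes $x-F_+(x)$. Choosing the collection point therefore requires other measurements.

## 5 Proof of Theorem 1

The proof has three steps.

*Step 1) Families.* The cycle law gives the law of the work that one user generates in successive cycles (subsection 5.1).

*Step 2) Large load.* That law determines the end value of a differential system at every load (subsection 5.2). We study this system at large load (subsection 5.3).

*Step 3) Comparison.* We show, stage by stage, that two systems with the same end values agree (subsections 5.4 to 5.6).

### 5.1 Families

This subsection uses neither (A1) nor (A2). A user who arrives while the server is travelling is a *root*. Any other user is a child of the user in service. The *family* of a user consists of himself and his descendants.

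Apart from the first service of a root, each service has a predecessor. This is the user's previous service, or the service during which he arrived. A service takes place in the cycle of its predecessor if its gate has not yet been closed, and otherwise in the next cycle. This depends only on the stages and on the order of the locations. Since arrivals are Poisson, the families of different roots evolve independently.

For each location $q$, the roots first served at $q$ in cycle $k$ arrive during a stretch of travel time of length exactly $r$. So the numbers $M_k$ of roots first served in cycle $k$ are independent and Poisson with mean $\lambda r$. Their locations are i.i.d. with law $P_0$.

Let $X_n$ be the work in cycle $n$ of the family of a root first served in cycle $0$, and let $X=\sum_{n\ge0}X_n$. Since $\lambda E[S]<1$, a family has a finite mean number of services. Starting the system empty in the remote past gives
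$$C_n=r+\sum_{k\le n}\sum_{i=1}^{M_k}X^{k,i}_{n-k},\tag{1}$$
where the sequences $X^{k,i}$ are independent copies of $(X_n)$. Note that $X_0>0$, and that $X_n=0$ implies $X_{n+1}=0$.

**Lemma 1.** *The cycle law and the triple $(r,\lambda,\text{law of }(X_n))$ determine each other.*

**Proof:** One direction is (1). For the other, observe that
$$\mathrm{Prob}(C_{-1}=r)=\exp\Big(-\lambda r\sum_n\mathrm{Prob}(X_n>0)\Big)>0 .$$
So $r$ is the smallest value of a cycle time. The event $\{C_{-1}=r\}$ concerns only the families with $k\le-1$, and on this event none of them works again.

For a finitely supported sequence $s_n\ge0$, put $\Phi(s_0,s_1,\dots)=E[e^{-\sum s_nX_n}]$. Then
$$J(s_0,s_1,\dots):=-\log E\Big[e^{-\sum_{n\ge0}s_n(C_n-r)}\,\Big|\,C_{-1}=r\Big]=\lambda r\sum_{k\ge0}\big(1-\Phi(s_k,s_{k+1},\dots)\big).$$
Hence $J(s_0,s_1,\dots)-J(s_1,s_2,\dots)=\lambda r(1-\Phi(s_0,s_1,\dots))$. Letting $s_0\to\infty$ gives $\lambda r$, and then $\Phi$. □

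Equivalent systems have the same law of $(X_n)$. This proves the "if" part of Theorem 1.

### 5.2 Equations for the first cycle

From now on (A1) and (A2) hold. We label a location $q$ by $t=\int_q^{|\mathcal C|}f_0$. The circle becomes $[0,T)$, where $T=\int f_0$, and the server moves towards $t=0$. In this coordinate $P_j$ has atoms $p_j(x)$ and a bounded density $m_j$. We have $m_0=1$, and $m_j$ is bounded away from zero for $j\le N-2$. The point $0$ and the positions of all atoms are called *sites*.

For real $u$, with $\gamma_N=0$, define
$$L_j(u)=\int e^{-ub}G_j(db),\qquad \gamma_j=L_j\,(1-\epsilon_{j+1}+\epsilon_{j+1}\gamma_{j+1}),\qquad \Lambda=\lambda\gamma_0,$$
$$g_j(\phi)=\frac{L_j(u+\phi)}{L_j(u)},\qquad b_j=-\frac{L_j'(u)}{L_j(u)},\qquad \pi_j=\frac{\epsilon_j\gamma_j}{1-\epsilon_j+\epsilon_j\gamma_j}.$$
Put $\Gamma_j(\phi,\psi)=1-g_j(\phi)+\pi_{j+1}g_j(\phi)\psi$. For $\delta>0$, and with $\psi_N=0$, consider
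$$\begin{aligned}\phi(t)&=\delta+\Lambda\int_{[0,t)}\Gamma_0(\phi(x),\psi_1(x))\,P_0(dx),\\ \psi_j(t)&=\int_{[0,t)}\Gamma_j(\phi(x+),\psi_{j+1}(x))\,P_j(dx),\qquad 1\le j<N.\end{aligned}\tag{2}$$
This is an ordinary differential system with explicit jumps at the sites. We have $0\le\Gamma_j\le1$ for $\phi\ge0$ and $\psi\in[0,1]$. So (2) has a unique solution on $[0,T]$, its components are nondecreasing, and $0\le\psi_j\le1$. Let $\Psi(u,\delta)=\phi(T)$.

**Lemma 2.** *The cycle law determines $\gamma_0(u)$ and $\Psi(u,\delta)$ for all real $u$ and all $\delta>0$.*

**Proof:** Fix $\sigma\ge0$ and put $u=\sigma+\lambda(1-E[e^{-\sigma X}])$. As $\sigma$ runs over $[0,\infty)$, so does $u$.

Charge $\sigma$ per unit of work. A service of length $b$, together with the families of the users who arrive during it, has $E[e^{-\text{charge}}]=e^{-ub}$. So the remaining services of a user entering stage $j$, with the families they generate, have $E[e^{-\text{charge}}]=\gamma_j(u)$. In particular $\gamma_0(u)=E[e^{-\sigma X}]$.

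Now raise the charge in cycle $0$ to $\sigma+\delta$. Let $v_j(t)$ be the same expectation for a user who enters stage $j$ in cycle $0$, when the stage $j$ gates still to be closed are those in $[0,t)$. Put $U(t)=\sigma+\delta+\lambda(1-v_0(t))$. Conditioning on the user's location gives
$$v_j(t)=\gamma_jP_j([t,T))+\int_{[0,t)}L_j(U_j(x))\big(1-\epsilon_{j+1}+\epsilon_{j+1}v_{j+1}(x)\big)P_j(dx).$$
Here $U_0(x)=U(x)$, while $U_j(x)=U(x+)$ for $j\ge1$, because stage 0 is served last at each point.

It follows that $\phi=U-u$ and $\psi_j=1-v_j/\gamma_j$ solve (2). Therefore
$$\Psi(u,\delta)=\delta+\lambda E\big[e^{-\sigma X}(1-e^{-\delta X_0})\big].$$
By Lemma 1, the claim holds for $u\ge0$. Under (A1), $\gamma_0$ and the coefficients of (2) are real analytic in $u\in\mathbb R$ and in the unknowns. By analytic dependence of solutions on parameters, $\Psi(\cdot,\delta)$ is real analytic on $\mathbb R$. The claim thus extends to all $u$. □

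### 5.3 Large load

All limits below are taken as $u\to-\infty$, unless stated otherwise. Then $\Lambda\to\infty$, $\pi_j\to1$ for $1\le j<N$, and $b_j\to\beta_j:=\max\operatorname{supp}G_j$.

The letters $c,K$ denote positive constants that do not depend on $u$ or $\delta$. We put $\ell=\log^2\Lambda$. A quantity is *negligible* if it is $O(\Lambda^{-k})$ for every $k$.

Let $[b_-,b_+]\subset(0,\infty)$ contain all service times. Each $g_j$ is the Laplace transform of a probability law on this interval. Define
$$W(\phi)=\int_1^\phi\frac{dv}{1-g_0(v)},\qquad \nu=-\frac{g_0'}{g_0}\in[b_-,b_+],\qquad A_j=\frac{g_0(1-g_j)}{1-g_0}.$$
The functions $g_j,\nu,A_j$ are bounded and Lipschitz on $[0,\infty)$, uniformly in $u$. They satisfy $\nu(0)=b_0$ and $A_j(0)=b_j/b_0$. For a bounded number $W_0$ that depends only on $g_0$,
$$W(\phi)=b_0^{-1}\log\phi+W_0+O(\phi)\quad(\phi\le1),\qquad W(\phi)=\phi+O(1)\quad(\phi\ge1).\tag{3}$$

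Put $w=W(\phi)$ and $y_j=\psi_j\,g_0(\phi)/(1-g_0(\phi))$. Between sites, (2) becomes
$$\begin{aligned}w'&=\Lambda(1+\pi_1y_1),\\ y_j'&=-\Lambda\nu(\phi)(1+\pi_1y_1)y_j+m_j\big(A_j(\phi)+\pi_{j+1}g_j(\phi)y_{j+1}\big).\end{aligned}\tag{4}$$

By (2) and monotonicity, $\psi_j\le b_+\phi+\psi_{j+1}$, so $\psi_j\le K\phi$. Since $g_0/(1-g_0)\le1/(b_-\phi)$, we get $y_j\le K$. Then (4) gives $y_j'\le-\Lambda b_-y_j+K$. If $x$ is the last site before $t$, it follows that
$$0\le y_j(t)\le K\big(\Lambda^{-1}+e^{-\Lambda b_-(t-x)}\big).\tag{5}$$

The *linear system* is obtained from (2) by taking $\delta=1$ and replacing $\Gamma_j(\phi,\psi)$ with $b_j\phi+\pi_{j+1}\psi$. Call its solution $(a,a_1,\dots,a_{N-1})$. The functions $w=b_0^{-1}\log a$ and $y_j=a_j/(b_0a)$ satisfy (4) with $\phi=0$. They also satisfy (5), by the same argument. At a site, $a$ is multiplied by at most $K\Lambda$. Hence
$$\log a(t)=\Lambda b_0t+O(\log\Lambda).\tag{6}$$
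We show in Appendix A that
$$\log\phi(t)=\log(\delta a(t))+O(\Lambda\,\delta a(t))\qquad\text{if } b_+\delta a(t)\le\tfrac12 .\tag{7}$$

The next lemma places the saturation of $\phi$ at a prescribed point $t_0$.

**Lemma 3.** *Let $I\subset(0,T)$ be a compact interval without sites. For $t_0\in I$, take $\delta=e^{-\Lambda b_0t_0}$ and $t_\pm=t_0\pm\ell/\Lambda$. The following hold uniformly in $t_0$.*

*(a) For $t\le t_-$, both $\phi(t)$ and $w(t)-b_0^{-1}\log(\delta a(t))-W_0$ are negligible.*

*(b) $\Psi(u,\delta)-\phi(t_+)-\Lambda P_0([t_+,T))$ is negligible.*

*(c) $\Psi(u,\delta)=\Lambda P_0([t_0,T))+O(\log\Lambda)$.*

**Proof:** By (6), $\log(\delta a(t_-))=-b_0\ell+O(\log\Lambda)$. So (a) follows from (7) and (3), and $w(t_-)=-\ell+O(\log\Lambda)$.

By (4) and (5), $w(t_+)-w(t_-)=2\ell+O(1)$. Hence $\phi(t_+)=\ell+O(\log\Lambda)$, by (3). Beyond $t_+$ we have $0\le1-\Gamma_0\le e^{-b_-\phi(t_+)}$, which proves (b).

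Finally $\Lambda P_0([t_+,T))=\Lambda P_0([t_0,T))-\ell$, which gives (c). □

### 5.4 External arrivals

Consider two systems with the same cycle law. By Lemmas 1 and 2, they have the same $r,\lambda,\Lambda$ and $\Psi$. From now on, "site" means a site of either system, and $[b_-,b_+]$ contains the service times of both.

**Lemma 4.** *If both systems have a stage $j$ and $b_j-\tilde b_j=O(\ell/\Lambda)$, then $G_j=\tilde G_j$.*

**Proof:** See Appendix A. □

Take $\delta=e^{-\Lambda v}$, with $v>0$ small and fixed. Lemma 3(c), applied at $t_0=v/b_0$ and at $\tilde t_0=v/\tilde b_0$, gives
$$p_0(0)+v/b_0=\tilde p_0(0)+v/\tilde b_0+O(\ell/\Lambda).$$
Using two values of $v$, we obtain $b_0-\tilde b_0=O(\ell/\Lambda)$. So $G_0=\tilde G_0$ by Lemma 4.

Lemma 3(c) now gives $P_0([t,T))=\tilde P_0([t,\tilde T))$ for every $t<\min(T,\tilde T)$ that is not a site. Hence $T=\tilde T$ and $P_0=\tilde P_0$.

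### 5.5 Rerouted users

Let $j\ge1$. In this subsection we assume:

**(H$_j$)** Both systems have a stage $j$. They have the same $G_i,P_i$ for $i<j$, and the same $\epsilon_i,\gamma_i$ for $i\le j$.

We compare either the two solutions of (2) with a common $\delta$, or the two linear solutions. Put
$$D=\Lambda^{j-1}(w-\tilde w),\qquad Y_i=\Lambda^{j-i}(y_i-\tilde y_i)\quad(1\le i\le j).$$
Let $\bar y$ be the largest of all the $y_i$ and $\tilde y_i$. Let $\theta=\min(1,\max(\phi,\tilde\phi))$. In the linear case, read $\phi=\tilde\phi=\theta=0$.

Since $d\phi/dw=1-g_0(\phi)$, we have $|\phi-\tilde\phi|\le K\theta|w-\tilde w|$. Subtracting the two copies of (4) gives, between sites,
$$\begin{aligned}D'&=\Lambda\pi_1Y_1,\\ Y_i'&=-\Lambda\kappa_iY_i+\Lambda h_iY_{i+1}+R_i\qquad(i<j),\\ Y_j'&=-\Lambda\kappa_jY_j+\eta+R_j,\end{aligned}\tag{8}$$
where
$$\kappa_i=\nu(\phi)\big(1+\pi_1y_1+1_{\{i=1\}}\pi_1\tilde y_1\big)\in[b_-,K],\qquad h_i=m_i\pi_{i+1}g_i(\phi)\in[0,K],$$
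$$\eta=m_jA_j(\phi)-\tilde m_j\tilde A_j(\tilde\phi),\qquad |R_i|\le K\big(\bar y+\bar y|Y_1|+(1+\Lambda\bar y)\theta|D|\big).$$
The three terms in the last bound come, respectively, from stage $j+1$, from the product $y_1y_i$ with $i\ge2$, and from the difference $\phi-\tilde\phi$.

Let $V=\Lambda\sum_{i\le j}K_1^i|Y_i|$, where the constant $K_1\ge1$ satisfies $h_i\le K_1b_-/2$. On any interval without sites that starts a fixed distance after the preceding site, (5) gives $\bar y\le K/\Lambda$. There, for large $\Lambda$, (8) yields
$$V'\le\Lambda\big(-cV+K(|\eta|+\Lambda^{-1}+\theta|D|)\big),\qquad |D'|\le V.\tag{9}$$
We always have $V\le K\Lambda^j$. So the effect of the initial value in (9) is negligible after any fixed distance.

**Lemma 5.** *For the linear solutions, $D=O(\ell/\Lambda)$ uniformly on every compact interval $I\subset(0,T)$ without sites.*

**Proof:** Take the two nonlinear solutions of Lemma 3. They have the same $\delta$, because $b_0=\tilde b_0$. Since $\Psi=\tilde\Psi$ and $P_0=\tilde P_0$, Lemma 3(b) shows that $D(t_+)$ is negligible.

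For $t\le t_-$, Lemma 3(a) and (6) show that $\theta|D|$ is negligible. As $|\eta|\le K$, (9) gives $V(t_-)\le K$. Taking suprema over $[t_-,t_+]$, (9) then gives
$$\sup V\le K+K\sup|D|,\qquad \sup|D|\le|D(t_+)|+\frac{2\ell}{\Lambda}\sup V .$$
Hence $D(t_-)=O(\ell/\Lambda)$. By Lemma 3(a), the nonlinear and linear values of $D(t_-)$ differ by a negligible amount. Let $t_0$ range over a slightly larger interval than $I$, so that $t_-$ covers $I$. □

In the next two lemmas we use only the linear solutions. Thus $\eta=(b_jm_j-\tilde b_j\tilde m_j)/b_0$. We write $\|\eta\|$ for its $L^\infty$ norm on $[0,T)$.

**Lemma 6 (densities).** *We have $\|\eta\|=O(\ell/\Lambda)$.*

**Proof:** Otherwise $\Lambda\|\eta\|/\ell\to\infty$ along a sequence of values of $u$. The functions $\eta$ lie in the span of $m_j$ and $\tilde m_j$. So along a subsequence, $\eta/\|\eta\|$ converges in $L^\infty$ to some $\eta^*\ne0$. Choose a compact interval $I$ without sites on which $\eta^*$ is not almost everywhere zero.

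By (9), $V\le K\|\eta\|$ on $I$. Along a further subsequence, $\Lambda Y_i/\|\eta\|$ converges weak-* in $L^\infty(I)$ to some $Z_i$.

Divide (8) by $\|\eta\|$. The functions $Y_i/\|\eta\|$ tend to zero uniformly on $I$, and so does $D/\|\eta\|$ by Lemma 5. So the left sides tend to zero as distributions. Also $R_i/\|\eta\|\to0$, $\kappa_i\to\beta_0$ and $h_i\to m_i$, uniformly on $I$. In the limit,
$$Z_1=0,\qquad \beta_0Z_i=m_iZ_{i+1}\quad(i<j),\qquad \beta_0Z_j=\eta^* .$$
By (A2), $m_i\ge c$ for $i<j$. Hence $\eta^*=0$ on $I$, a contradiction. □

**Lemma 7 (atoms).** *At every site $x$, we have $\beta_jp_j(x)=\tilde\beta_j\tilde p_j(x)$.*

**Proof:** *Before the jump.* If $x>0$, then (5), (9) and Lemmas 5 and 6 show that $\bar y(x)$, $V(x)$ and $D(x)$ tend to zero. If $x=0$, they are zero.

*The jump.* The linear system gives
$$\frac{a(x+)}{a(x)}=1+\Lambda b_0p_0(x)\big(1+\pi_1y_1(x)\big),$$
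$$y_i(x+)=\frac{a(x)}{a(x+)}\big(y_i(x)+p_i(x)\pi_{i+1}y_{i+1}(x)\big)+\frac{b_ip_i(x)}{b_0}.$$
The logarithm of the first expression is 1-Lipschitz in $y_1(x)$. Hence $|D(x+)-D(x)|\le KV(x)$, and $|Y_i(x+)|\le KV(x)$ for $i<j$. So $D(x+)\to0$ and
$$(Y_1,\dots,Y_j)(x+)\to(0,\dots,0,\tau),\qquad \tau:=\frac{\beta_jp_j(x)-\tilde\beta_j\tilde p_j(x)}{\beta_0}.$$

*After the jump.* Fix $t_1\in(x,T)$ with no site in $(x,t_1]$. All integrals below are over this interval. Let $Y^*$ solve the equations for $Y$ in (8), with the same $\kappa_i$ and $h_i$, with $\eta$ and the $R_i$ deleted, and with $Y^*(x+)=(0,\dots,0,\tau)$.

A solution of $f'=-\Lambda\kappa_if+F$ satisfies
$$\Lambda b_-\int|f|\le|f(x+)|+\int|F|.$$
Apply this for $i=j,\dots,1$, first to $Y_i^*$ and then to $Y_i-Y_i^*$. We have $\|\eta\|\to0$, and (5) gives $\int|R_i|\le K/\Lambda+K\int|Y_1|$. We obtain
$$\Lambda\int|Y_1^*|\le K,\qquad \Lambda\int|Y_1-Y_1^*|\le o(1)+K\int|Y_1| .$$
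Together these imply $\Lambda\int|Y_1-Y_1^*|\to0$.

By (A2), $h_i=m_i\pi_{i+1}\ge c$. So $Y_1^*$ has the sign of $\tau$, and
$$|Y_1^*(t)|\ge c|\tau|\,(\Lambda(t-x))^{j-1}e^{-K\Lambda(t-x)}.$$
Therefore $|D(t_1)-D(x+)|=\Lambda\pi_1|\int Y_1|\ge c|\tau|-o(1)$. The left side tends to zero by Lemma 5. Hence $\tau=0$. □

### 5.6 Final Step

Assume (H$_j$). Lemmas 6 and 7 give $\beta_jP_j=\tilde\beta_j\tilde P_j$. Both $P_j$ and $\tilde P_j$ have mass one, so $P_j=\tilde P_j$. There are two cases.

- If $m_j$ is not almost everywhere zero, Lemma 6 gives $b_j-\tilde b_j=O(\ell/\Lambda)$. Then $G_j=\tilde G_j$ by Lemma 4.
- If $m_j=0$, then by (A2) stage $j$ is the last stage in both systems. So $L_j=\gamma_j=\tilde\gamma_j=\tilde L_j$, and again $G_j=\tilde G_j$.

For $j=0$, the equalities $P_j=\tilde P_j$ and $G_j=\tilde G_j$ were proved in subsection 5.4.

Once $G_j$ and $\gamma_j$ agree, so does $\gamma_j/L_j=1-\epsilon_{j+1}+\epsilon_{j+1}\gamma_{j+1}$. Letting $u\to+\infty$ gives $\epsilon_{j+1}=\tilde\epsilon_{j+1}$. If this number is zero, then $N=\tilde N=j+1$. Otherwise $\gamma_{j+1}=\tilde\gamma_{j+1}$, and (H$_{j+1}$) holds.

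By induction, the two systems coincide in the coordinate $t$. The map that matches locations with the same value of $t$ is an increasing homeomorphism, and it carries every $P_j$ to $\tilde P_j$. Theorem 1 follows. □

## 6 Conclusion

We asked what the passage times of the server at one point reveal about a mixed polling system with rerouting. With location-independent service times, and under (A1) and (A2), they reveal the system exactly up to a deformation of the circle. Quantities that depend only on the order of the locations are therefore identifiable. Quantities that depend on distances, such as the best waste collection point, need not be.

Three questions remain open: location-dependent service times, unbounded service times when $N\ge3$, and the accuracy attainable from finitely many cycles.

## Appendix A

**Proof of (7):** For $\vartheta>0$, let $a(t;\vartheta)$ be the solution $a(t)$ of the linear system when every $P_j$ is multiplied by $\vartheta$. We have
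$$(1-b_+\phi)(b_j\phi+\pi_{j+1}\psi)\le\Gamma_j(\phi,\psi)\le b_j\phi+\pi_{j+1}\psi .$$
The linear system has nonnegative coefficients. Comparison first gives $\phi\le\delta a$. It then gives $\phi(t)\ge\delta a(t;\vartheta)$ with $\vartheta=1-b_+\delta a(t)$.

Now $a(t;\vartheta)$ is a power series in $\vartheta$ with nonnegative coefficients, so its logarithm is convex in $\log\vartheta$. Gronwall's inequality and the bound $a_j\le Ka$ give $1\le a(t;1)\le a(t;2)\le e^{K\Lambda}$. Hence $\log a(t;1)-\log a(t;\vartheta)\le K\Lambda|\log\vartheta|$, which proves (7). □

**Proof of Lemma 4:** We have $-(\log\Lambda)'\in[b_-,Nb_+]$. So $\ell=O(u^2)$, and $\Lambda$ grows exponentially as $u\to-\infty$. Since $(\log\tilde L_j-\log L_j)'=b_j-\tilde b_j$, integration from $-\infty$ gives a constant $k>0$ with
$$\tilde L_j=kL_j\,\big(1+O(u^2/\Lambda)\big).$$
For $u\le0$ we have $\Lambda\ge\lambda\epsilon_1\cdots\epsilon_jL_j$. Therefore $F=\tilde L_j-kL_j$ is $O(u^2)$ as $u\to-\infty$.

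The function $F$ is entire of exponential type and bounded on $\operatorname{Re}u\ge0$. Apply the Phragmén–Lindelöf theorem to $F(u)/(u-1)^2$ in the two left quadrants. It shows that $F$ has at most quadratic growth, so $F$ is a polynomial. Since $F(u)\to0$ as $u\to+\infty$, we get $F=0$. Taking $u=0$ gives $k=1$. □

## Appendix B: Proof of Theorem 2

Apart from the model parameters, $X_n$, $X$ and $L_j$, the notation of this appendix is local. We use the following result.

**Krein's theorem** (see [14]). *Let $m$ be a finite measure on $[0,1)$. Let $\mathsf c(\omega)$ and $\mathsf s(\omega)$ be the values at $1$ of the solutions of $d\chi'=\omega\chi\,dm$ with $(\chi,\chi')(0-)=(1,0)$ and $(0,1)$ respectively. Then for $\omega>0$,*
$$\frac{\mathsf s(\omega)}{\mathsf c(\omega)}=a+\int_{[0,\infty)}\frac{\tau(dx)}{x+\omega}$$
*for some $a\ge0$ and some measure $\tau\ge0$, and this function determines $m$.*

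Label each location $q$ by its rank $t=P_0((0,q])$. The law of $(X_n)$ depends on the locations only through comparisons in which at least one location has law $P_0$. Since $P_0$ is atomless, these comparisons are almost surely decided by the ranks. With Lemma 1, this proves the "if" part. For the converse, Lemma 1 gives the same $r$, $\lambda$ and law of $(X_n)$. It remains to show that $\mu=\tilde\mu$.

*A linear boundary problem.* Fix $\sigma\ge0$ and put $u=\sigma+\lambda(1-E[e^{-\sigma X}])$. Define
$$\rho_0=-\lambda L_0'(u)\big(1-\epsilon_1+\epsilon_1L_1(u)\big),\qquad \rho_1=-\lambda\epsilon_1L_0(u)L_1'(u).$$
These numbers are positive and common to both systems. They tend to $0$ as $u\to+\infty$.

For $|z|<1$, give a set of services with work $x_n$ in cycle $n$ the score $e^{-\sigma\sum x_n}\sum x_nz^n$. Let $h(t)-1$ be $\lambda$ times the mean score of the family of a user who arrives while the server is at rank $t$ in cycle $0$. A service of length $b$ at that place, with the families it generates, has mean score $be^{-ub}h(t)$. Conditioning on the user's two locations gives
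$$h(t)=1+\int_0^1z^{1\{y\le t\}}\big(\rho_0h(y)+k(y)\big)dy,\qquad k(t)=\rho_1\int z^{1\{y\le t\}}h(y)\,\mu(dy).$$
The value $h(0)=1+\lambda E[e^{-\sigma X}\sum X_nz^n]$ is common to both systems.

Put $\zeta=z-1$, $p=\zeta\rho_0$ and $\omega=\zeta^2\rho_1$. Then
$$dh=(ph+\zeta k)\,dt,\qquad dk=\zeta\rho_1h\,d\mu,\qquad h(1)-zh(0)=1-z,\qquad k(1)=zk(0-).$$
Let $M$ be the transfer matrix of this system over $[0,1]$, so that $\det M=e^p$. Cramer's rule gives
$$h(0)\det(M-z)=(1-z)(M_{22}-z).$$
Write $\Delta$ for the difference between the two systems. Eliminating $h(0)$ yields
$$z(z-\tilde M_{22})\,\Delta M_{11}=(e^p-z\tilde M_{11})\,\Delta M_{22}.$$
Both sides are entire in $z$, so this identity holds for all complex $z$.

The function $\chi=e^{-pt/2}h$ solves $d\chi'=\chi\,(\frac{p^2}4dt+\omega\,d\mu)$. Let $\mathsf c$ and $\mathsf s$ be the values at $1$ of the two fundamental solutions, and let $\mathsf d$ be the derivative at $1+$ of the second. They are entire in $(p^2,\omega)$, and
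$$M_{11}=e^{p/2}\big(\mathsf c+\tfrac p2\mathsf s\big),\qquad M_{22}=e^{p/2}\big(\mathsf d-\tfrac p2\mathsf s\big).$$
So if $z\to\infty$ while $p$ and $\omega$ stay bounded,
$$\Delta\mathsf c+\tfrac p2\Delta\mathsf s=-\frac{\tilde M_{11}+o(1)}{z}\,\big(\Delta\mathsf d-\tfrac p2\Delta\mathsf s\big).\tag{10}$$

Let $u\to+\infty$ along a sequence on which $\rho_1/\rho_0^2\to\kappa\in[0,\infty]$. Since both measures have mass one, it suffices to prove $\mu=\tilde\mu$ on $[0,1)$.

*Case $\kappa<\infty$.* Fix a real $p\ne0$ and take $\zeta=p/\rho_0$, so that $\omega\to\kappa p^2$. The three differences $\Delta\mathsf c,\Delta\mathsf s,\Delta\mathsf d$ vanish at $\omega=0$, so they are divisible by $\omega$. Dividing (10) by $\omega$ shows that the entire function $\omega^{-1}(\Delta\mathsf c+\frac p2\Delta\mathsf s)$ vanishes at $\omega=\kappa p^2$.

If $\kappa>0$, comparing $p$ with $-p$ gives $\Delta\mathsf c=\Delta\mathsf s=0$ at $\omega=\kappa p^2$. Krein's theorem, applied to $\frac14dt+\kappa\mu$ and $\frac14dt+\kappa\tilde\mu$, gives the claim.

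If $\kappa=0$, a first-order expansion in $\omega$ gives
$$0=\partial_\omega\Delta M_{11}\big|_{\omega=0}=\int\frac{e^p-e^{pt}}{p}\,(\mu-\tilde\mu)(dt).$$
So $\mu$ and $\tilde\mu$ have the same Laplace transform.

*Case $\kappa=\infty$.* Fix a complex $\omega\ne0$ and take $\zeta=\sqrt{\omega/\rho_1}$. Then $p\to0$ and $pz\sim\omega\rho_0/\rho_1$. A subscript $0$ denotes the value at $p=0$, so that $\mathsf c=\mathsf c_0+O(p^2)$, and likewise for $\mathsf s$ and $\mathsf d$.

The limit of (10) is $\Delta\mathsf c_0=0$. Dividing (10) by $p/2$ then gives
$$\Delta\mathsf s_0=-\frac{2(\mathsf c_0+o(1))\,\Delta\mathsf d_0}{pz}+o(1).\tag{11}$$
If $\rho_0/\rho_1$ stays away from zero along a subsequence, (11) shows that $\Delta\mathsf s_0$ vanishes at the zeros of $\mathsf c_0$. Otherwise $pz\to0$, and (11) forces $\mathsf c_0\Delta\mathsf d_0\equiv0$. Then $\Delta\mathsf d_0\equiv0$, and (11) gives $\Delta\mathsf s_0\equiv0$. In both cases $\Delta\mathsf s_0$ vanishes at the zeros of $\mathsf c_0$.

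These zeros are simple. Indeed, $\mathsf c_0$ and $\mathsf s_0$ have no common zero, by the Wronskian identity, and the representation in Krein's theorem allows only simple poles. So $\mathsf s_0/\mathsf c_0$ and $\tilde{\mathsf s}_0/\mathsf c_0$ have the same poles and residues, and hence the same measure $\tau$. Both equal $1$ at $\omega=0$, so they coincide. Krein's theorem gives $\mu=\tilde\mu$. □
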